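# Portfolio Choice over Risk-Averse Utility Sets: Universality of Demand and Fund Separation in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A utility set is elicited in order to reach a decision, and we ask how the decision can depend on it. We study one-period markets with finitely many scenarios and no trading constraints, for differentiable, strictly concave utilities satisfying the Inada conditions. The optimal portfolio is continuous in the utility and, when there is a riskless asset, it obeys a scaling rule. We show that on any compact set of utilities, every map with these properties is a uniform limit of the optimal holdings of given assets in suitably enlarged markets. This leads to a characterization of separation by any finite number of funds. Maximin decision makers with compact convex utility sets can be served by $k$ funds in every market if and only if they never hold more than $k$ different mixes. For a single utility and an interval of wealth levels, no finite number of funds adds a utility to the classical list of Cass and Stiglitz. We also prove a version of the approximation theorem for long-only portfolios and compact sets of strictly increasing, nonlinear, concave utilities that need not be smooth.

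**Key Words:** Utility Set, Robust Optimization, Portfolio Optimization, Mutual Fund Separation, Incomplete Markets

## 1 Introduction

An adviser seldom knows the utility function of a client. A questionnaire narrows it down to a set $\mathcal U$, and a portfolio has to be chosen on that basis. Hu and Mehrotra (2012) proposed to solve

$$\max_{x}\ \pi(x), \tag{1.1}$$

where

$$\pi(x):=\min_{u\in\mathcal U}\big\{\Pi(x,u):=\mathbb E[u(\xi(x))]\big\} \tag{1.2}$$

and $\xi(x)$ is the random outcome of the portfolio $x$. They gave a linear programming reformulation and applied it to a choice among eight index funds. The criterion has an axiomatic basis (Maccheroni (2002)), and later work has developed its computation and the design of questionnaires (see e.g., Armbruster and Delage (2015) and Chen et al. (2026)).

In this paper we study the map from preferences to decisions that (1.1) defines. Any structure in this map that holds for all return distributions would reduce the adviser's task. For example, if a few funds spanned the portfolios of all clients, a questionnaire would only have to determine a few weights.

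Some such structure is classical. With one risky asset, a more risk-averse investor buys less of it (Pratt (1964), Arrow (1965)). With many assets, Cass and Stiglitz (1970) found the utilities for which two funds suffice at all wealth levels and for all return distributions. Among non-satiated utilities these are the exponential and shifted power utilities when there is a riskless asset, and the power utilities otherwise. (We count the logarithm as a power.) Hart (1975) showed that Arrow's wealth effects do not extend to many assets without such separation. Schachermayer et al. (2009) proved a continuous-time counterpart of the Cass–Stiglitz theorem. Ross (1978) obtained separation by restricting the returns instead of the utilities.

Allowing more funds changes the picture in complete markets. There Dybvig and Liu (2018) characterized $k$-fund separation through the inverse marginal utility, and found many new separating utilities. To our knowledge, the corresponding question for general incomplete markets has not been answered, either for expected utility or for (1.1). We answer it, under the assumptions below, by determining all maps that portfolio demand can approximate.

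Our main result is in the spirit of Sonnenschein (1973), Mantel (1974) and Debreu (1974), who construct preferences that generate a prescribed aggregate excess demand as a function of prices. Here the preferences are given and are the variable, demand is individual, and the object constructed is a return distribution on which all investors agree.

### 1.1 Utilities and Markets

Let $\mathfrak U$ be the set of functions $u$ on an interval $I_u=(a_u,\infty)$, with $-\infty\le a_u<0$, whose derivative is continuous and strictly decreasing and satisfies the Inada conditions

$$u'(a_u^+)=\infty,\qquad u'(\infty)=0. \tag{1.3}$$

The argument of $u$ is the investor's gain. Write $J_u:=(u')^{-1}:(0,\infty)\to I_u$.

We give $\mathfrak U$ the metrizable topology in which $u_j\to u$ means that $u_j(0)\to u(0)$ and $J_{u_j}\to J_u$ locally uniformly. In that case every compact subset of $I_u$ lies in $I_{u_j}$ for large $j$, and by monotonicity $u_j'\to u'$ and $u_j\to u$ uniformly on it. For utilities with a common domain, this convergence is the same as pointwise convergence (Theorem 25.7 in Rockafellar (1970)). In Sections 2–4, a *utility set* is a nonempty compact convex subset of $\mathfrak U$ whose members share a domain.

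A *market* has scenarios $k=1,\dots,N$ with probabilities $p_k>0$, a vector $r\in\mathbb R^N$, and an $N\times n$ matrix $R$ with rows $R_k$. We call the columns of $R$ its assets. The portfolio $x\in\mathbb R^n$ gains

$$\xi_k(x):=r_k+R_kx$$

in scenario $k$. We exclude arbitrage and redundant assets by requiring that

$$Rx\ge0\quad\text{only if}\quad x=0. \tag{1.4}$$

A portfolio is *feasible* for $u$ if all its gains lie in $I_u$. Otherwise we set $\Pi(x,u):=-\infty$. We treat two settings together.

**(S1)** *There is a riskless asset.* Here $r=0$, the entries of $R$ are excess returns, and $x$ lists the amounts invested in the risky assets. An investor with utility of wealth $U$ and initial wealth $w$ has $u(y)=U(w+y)$.

**(S2)** *No riskless asset is assumed.* Here $r$ is the rate of return of a reference asset, $R$ contains the returns of the other assets in excess of $r$, and $x$ lists the fractions of wealth placed in them. The investor has $u(y)=U(w(1+y))$. We consider only utilities with $I_u=(-1,\infty)$, and only markets that have a feasible portfolio.

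Two utilities $u,v$ are *equivalent with factor* $\lambda>0$ if $I_v=\lambda I_u$ and

$$v(\lambda y)=\alpha u(y)+\beta,\qquad y\in I_u, \tag{1.5}$$

for some $\alpha>0$ and $\beta\in\mathbb R$. In (S2) the common domain forces $\lambda=1$, so this is the usual strategic equivalence. A map $\phi$ on a set of utilities is *homogeneous* if $\phi(v)=\lambda\phi(u)$ whenever (1.5) holds. The condition is empty on a set of pairwise inequivalent utilities.

### 1.2 Contributions and Organization of this Paper

Section 2 records that optimal portfolios are continuous and homogeneous in the utility, and relates (1.1) to a worst-case utility. Section 3 proves the converse: on a compact set of utilities, every continuous homogeneous map is approximated uniformly by the demand for given assets, once other assets and an event of small probability are added (Theorem 3.7).

Section 4 shows that if $m$ maximin clients hold different mixes in one market, then any $m$ independent portfolios are exactly their solutions in another (Theorem 4.1). This characterizes $k$-fund separation for every $k$ and extends the Cass–Stiglitz theorem from two funds to any finite number. For inequivalent analytic utilities with $u''<0$ in (S1), independence holds in almost every market with enough assets and scenarios. Section 5 treats the long-only model of Hu and Mehrotra (2012) by a separate construction.

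## 2 Basic Properties of Optimal Portfolios

The facts in this section are standard. We include short proofs because the domain $I_u$ varies with $u$.

### 2.1 A Single Utility

**Proposition 2.1** *In every market, each utility $u$ has a unique optimal portfolio $x(u)$. The map $x(\cdot)$ is continuous and homogeneous, and $V(u):=\Pi(x(u),u)$ is continuous.*

*Proof:* By (1.4), $R$ has full column rank, so $\Pi(\cdot,u)$ is strictly concave on the open feasible set.

If $a_u$ is finite, that set is bounded by (1.4). Extend $u$ to $a_u$ by its limit and maximize over the closure. At a boundary point, either the value is $-\infty$ or the slope toward a feasible point is $+\infty$. The maximizer is therefore feasible. If $a_u=-\infty$, then (1.3) and (1.4) make the slope of $\Pi(\cdot,u)$ tend to $-\infty$ along every ray, and a maximizer again exists.

Let $u_j\to u$. On a small closed ball centered at $x(u)$, the functions $\Pi(\cdot,u_j)$ converge uniformly to $\Pi(\cdot,u)$. Their maximizers over the ball converge to its center. They are eventually interior, and hence global by concavity. This gives both continuity claims. Finally, (1.5) gives $\Pi(\lambda x,v)=\alpha\Pi(x,u)+\beta$ in either setting. □

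We will also use a converse. If $R$ has full column rank and some utility has a feasible optimal portfolio, then (1.4) holds, since a nonzero $x$ with $Rx\ge 0$ would improve that portfolio.

It is convenient to choose one utility from each equivalence class. Let $s(u):=J_u(u'(0)/2)>0$ in (S1) and $s(u):=1$ in (S2), and put

$$\bar u(y):=\frac{u(s(u)y)-u(0)}{s(u)\,u'(0)}. \tag{2.1}$$

Both $s(u)$ and $\bar u$ depend continuously on $u$. Two utilities $u,v$ are equivalent exactly when $\bar u=\bar v$, and their factor is then $s(v)/s(u)$. In particular, $x(u)=s(u)x(\bar u)$.

We call $u$ *normalized* if $u=\bar u$. A normalized utility has $u(0)=0$ and $J_u(1)=0$. In (S1) it also has $J_u(1/2)=1$.

### 2.2 A Utility Set

A *worst-case utility* of $\mathcal U$ in a given market is a minimizer of $V$ over $\mathcal U$. One exists by compactness.

**Proposition 2.2** *Problem (1.1) has a unique solution $x(\mathcal U)$. It equals $x(u^*)$ for every worst-case utility $u^*$.*

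*Proof:* Let $u\in\mathcal U$ and $u_t:=(1-t)u^*+tu$ for $0<t<1$. Then

$$V(u^*)\le V(u_t)\le(1-t)V(u^*)+t\,\Pi(x(u_t),u).$$

Thus $\Pi(x(u_t),u)\ge V(u^*)$, and letting $t\to0$ gives $\Pi(x(u^*),u)\ge V(u^*)$. Hence $\pi(x(u^*))=V(u^*)$. Every other $x$ has $\pi(x)\le\Pi(x,u^*)<V(u^*)$. □

The worst-case utility changes with the market. To prescribe a robust portfolio, we will therefore need to control $x(u)$ on an infinite set of utilities at once.

## 3 Universality of Portfolio Demand

Theorem 3.7 below shows that, up to uniform approximation, continuity and homogeneity are the only restrictions on the demand for given assets. We prepare for it with three operations on markets. The first runs two markets on disjoint events.

**Lemma 3.1** *Given markets $\mathcal M^0,\mathcal M^1$ and $0<t<1$, define their sum with weight $t$ by*

$$p=\big((1-t)p^0,\ tp^1\big),\qquad r=(r^0,r^1),\qquad R=\begin{pmatrix}R^0&0\\0&R^1\end{pmatrix}.$$

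*This is a market, with $x(u)=(x^0(u),x^1(u))$ and $V=(1-t)V^0+tV^1$.*

*Proof:* Condition (1.4), feasibility and the objective all separate over the two blocks. □

The second operation turns a holding into the gain in a new scenario. The third turns a combination of marginal utilities into the holding of a new asset. In both, a scenario of weight $\tau$ is added, and probabilities are obtained by dividing all weights by $1+\tau$.

**Lemma 3.2** *Fix a market and a nonempty compact set $K$ of utilities.*

*(i) Suppose that $c\in\mathbb R^n$ satisfies $c^Tx(u)\in I_u$ for all $u\in K$. Add a scenario so that the objective becomes*

$$\Pi(x,u)+\tau u(c^Tx). \tag{3.1}$$

*For small $\tau>0$ this is a market. As $\tau\to0$, its optimal portfolio converges to $x(u)$ uniformly on $K$.*

*(ii) Suppose that $d\in\mathbb R^N$ satisfies $Q(u):=\sum_kd_k\,u'(\xi_k(x(u)))>0$ for all $u\in K$. Add a scenario and an asset, held in the amount $z$, so that the objective becomes*

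$$\sum_{k=1}^N p_k\,u\big(\xi_k(x)-\tau z\,d_k/p_k\big)+\tau u(z). \tag{3.2}$$

*For small $\tau>0$ this is a market. As $\tau\to0$, its optimal portfolio converges to $(x(u),J_u(Q(u)))$ uniformly on $K$.*

*Proof:* Both new matrices have full column rank, and both operations preserve the condition $r=0$. The asserted limits are continuous in $u$. By compactness and the converse noted after Proposition 2.1, it suffices to consider sequences $u_j\to u$ in $K$ and $\tau_j\to0$. We must show that an optimum exists for large $j$ and converges to the asserted limit at $u$.

(i) On a small closed ball centered at $x(u)$, the objectives (3.1) converge uniformly to $\Pi(\cdot,u)$. The argument of Proposition 2.1 applies.

(ii) Put $z^*:=J_u(Q(u))$. Choose $\delta>0$ so small that $[z^*-\delta,z^*+\delta]\subset I_u$ and the closed ball of radius $\delta$ about $x(u)$ is feasible for $u$. For large $j$, let $(x_j,z_j)$ maximize (3.2), with $(u_j,\tau_j)$, over the product of this ball and this interval.

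On the product, the objectives converge uniformly to $\Pi(x,u)$. Hence $x_j\to x(u)$. The derivative of (3.2) in $z$ at $(x_j,z_j)$ is therefore

$$\tau_j\big[u_j'(z_j)-Q(u)+o(1)\big].$$

Since $u'(z^*-\delta)>Q(u)>u'(z^*+\delta)$, the point $z_j$ is not an endpoint for large $j$. Thus $(x_j,z_j)$ is an interior maximizer, and it is global by concavity. As $\delta$ can be arbitrarily small, the optimal portfolios converge to $(x(u),z^*)$. □

In the following lemmas, $K$ is a nonempty compact set of normalized utilities, and $C(K)$ is the space of continuous real functions on $K$ with the uniform norm. Letting the market and the coefficients vary, define

$$\mathcal D_0:=\big\{u\mapsto c^Tx(u)\big\},\qquad \mathcal Q_0:=\Big\{u\mapsto\sum_kd_k\,u'(\xi_k(x(u)))\Big\}.$$

By Lemma 3.1, both are linear subspaces of $C(K)$. Let $\mathcal D$ and $\mathcal Q$ be their closures.

**Lemma 3.3** *(i) If $B\in\mathcal D$ is strictly positive, then $u\mapsto u'(B(u))$ belongs to $\mathcal Q$.*

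*(ii) If $Q\in\mathcal Q$ is strictly positive, then $u\mapsto J_u(Q(u))$ belongs to $\mathcal D$.*

*(iii) Both spaces contain the constant functions.*

*Proof:* The maps $(u,y)\mapsto u'(y)$ and $(u,y)\mapsto J_u(y)$ are uniformly continuous on the product of $K$ with any compact subinterval of $(0,\infty)$. It is therefore enough to prove (i) for $B\in\mathcal D_0$ and (ii) for $Q\in\mathcal Q_0$.

For (i), take the marginal utility in the new scenario of Lemma 3.2(i) and let $\tau\to0$. For (ii), take the holding of the new asset in Lemma 3.2(ii) and let $\tau\to0$.

In the market with equally likely gains $x$ and $-x$, every investor chooses $x=0$. Since $u'(0)=1$, this gives $1\in\mathcal Q_0$. In (S1), part (ii) with $Q=1/2$ now gives $1\in\mathcal D$. In (S2), use the market with equally likely gains $x-1$ and $1-x$, where every investor chooses $x=1$. □

We next linearize these two substitutions. Smoothing a substitution and then differentiating it is a familiar device in the theory of functions that operate on a function space (de Leeuw and Katznelson (1963)). Here the substituted function varies with the point of $K$. For a smooth function $\rho$ with compact support in $(0,\infty)$, let

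$$\alpha_\rho(u):=\int_0^\infty\rho'(z)J_u(z)\,dz,\qquad \beta_\rho(u):=\int_0^\infty\rho'(y)u'(y)\,dy.$$

These functions are continuous on $K$. If $\rho\ge0$ and $\rho\ne0$, integration by parts shows that both are strictly positive.

**Lemma 3.4** *For every such $\rho$, we have $\alpha_\rho\mathcal Q\subseteq\mathcal D$ and $\beta_\rho\mathcal D\subseteq\mathcal Q$.*

*Proof:* Let $Q\in\mathcal Q$, and let $z$ range over a compact subinterval of $(0,\infty)$ containing the support of $\rho$. For small $|t|$, each function $z+tQ$ is a strictly positive member of $\mathcal Q$. By Lemma 3.3, the function $u\mapsto J_u(z+tQ(u))$ lies in $\mathcal D$. It depends continuously on $z$ in the uniform norm. Since $\mathcal D$ is a closed subspace, it contains

$$F_t(u):=\int\rho(z)J_u(z+tQ(u))\,dz=\int\rho(z-tQ(u))J_u(z)\,dz.$$

The functions $J_u$, $u\in K$, are uniformly bounded on compact intervals. Taylor's formula for $\rho$ therefore gives $(F_0-F_t)/t\to\alpha_\rho Q$ uniformly on $K$. Hence $\alpha_\rho Q\in\mathcal D$.

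The second inclusion follows in the same way from $\int\rho(y)\,u'(y+tB(u))\,dy$ with $B\in\mathcal D$. □

**Lemma 3.5 (The Stone–Weierstrass theorem)** *(see Theorem 7.32 in Rudin (1976)) A closed subalgebra of $C(K)$ that contains the constants and separates the points of $K$ equals $C(K)$.*

**Lemma 3.6** $\mathcal D=C(K)$.

*Proof:* The set $\mathcal A:=\{f\in C(K): f\mathcal D\subseteq\mathcal D\}$ is a closed algebra containing the constants. By Lemma 3.4, it contains every product $\alpha_\rho\beta_\sigma$. We show that these products separate points.

Suppose that $u,v\in K$ satisfy

$$\alpha_\rho(u)\beta_\sigma(u)=\alpha_\rho(v)\beta_\sigma(v)\qquad\text{for all }\rho,\sigma. \tag{3.3}$$

Fixing a nonzero $\sigma\ge0$ gives a number $\lambda>0$ with $\alpha_\rho(v)=\lambda\alpha_\rho(u)$ for all $\rho$. The continuous function $J_v-\lambda J_u$ then has distributional derivative zero. It vanishes at $1$, so $J_v=\lambda J_u$.

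In (S1), evaluation at $1/2$ gives $\lambda=1$. In (S2), return to (3.3) with a nonzero $\rho\ge0$ to obtain $\beta_\sigma(u)=\lambda\beta_\sigma(v)$ for all $\sigma$. Thus $u'-\lambda v'$ is constant on $[0,\infty)$. Its value at $0$ is $1-\lambda$ and its limit at infinity is $0$, so again $\lambda=1$. In both settings $J_u=J_v$, and hence $u=v$.

Lemma 3.5 gives $\mathcal A=C(K)$. Since $1\in\mathcal D$, we have $\mathcal A\subseteq\mathcal D$. □

**Theorem 3.7** *In either setting, let $K$ be a nonempty compact set of utilities, $F\subseteq K$ a finite set, and $\phi:K\to\mathbb R^n$ a continuous homogeneous map. Let $\mathcal M^0$ be any market with $n$ assets, and let $0<\epsilon<1$. There is a market, with finitely many additional assets and scenarios, such that:*

1. *each scenario $k$ of $\mathcal M^0$ occurs with probability $(1-\epsilon)p_k^0$, and in it $r_k$ and the returns of the first $n$ assets are unchanged;*
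2. *the vector of optimal holdings of the first $n$ assets is within $\epsilon$ of $\phi(u)$ for every $u\in K$, and equals $\phi(u)$ for every $u\in F$.*

*Conversely, every uniform limit on $K$ of optimal holdings is continuous and homogeneous.*

*Proof:* Let $\bar K$ and $\bar F$ be the images of $K$ and $F$ under (2.1). The map $(\phi-x^0)/s$ is continuous and constant on equivalence classes. Since $K$ is compact, $K\to\bar K$ is a quotient map. Hence

$$\phi(u)-x^0(u)=s(u)\psi(\bar u)$$

for a continuous map $\psi:\bar K\to\mathbb R^n$.

Apply Lemma 3.6 to $\bar K$. The restriction of $\mathcal D_0$ to $\bar F$ is a dense subspace of a finite-dimensional space, so it is the whole space. Fix members of $\mathcal D_0$ whose restrictions are the indicators of the points of $\bar F$. Adding small multiples of them to a sufficiently close approximation, we can approximate any continuous function on $\bar K$ as closely as we wish while matching it on $\bar F$.

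Do this for each coordinate of $\psi$, and combine the markets by Lemma 3.1. Since $s$ is bounded on $K$, we obtain a market $\mathcal M^1$ and a matrix $C$ such that $x^0(u)+Cx^1(u)$ is within $\epsilon$ of $\phi(u)$ on $K$ and equal to it on $F$.

Form the sum of $\mathcal M^0$ and $\mathcal M^1$ with weight $\epsilon$, and replace its matrix by

$$\begin{pmatrix}R^0&-R^0C\\0&R^1\end{pmatrix}.$$

The portfolio $(x,z)$ now has the gains that $(x-Cz,z)$ had before. Its optimum is therefore $z=x^1(u)$ and $x=x^0(u)+Cx^1(u)$. The converse follows from Proposition 2.1. □

**Remark 3.8** The conclusion has a form that does not depend on how payoffs are packaged into assets. Suppose that $n=1$ and $\phi(u)\in I_u$ on $K$. The set $\{(u,y):y\in I_u\}$ is open, so Lemma 3.2(i) applies to any close enough approximation of $\phi$. It produces a scenario in which the optimal *gain* of every $u\in K$ is arbitrarily close to $\phi(u)$.

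**Remark 3.9** Additional assets are necessary, since the Arrow–Pratt comparison holds when there is only one risky asset. Approximation is also necessary, since in a fixed market the demand of a power utility investor is analytic in the coefficient of risk aversion. The theorem gives no bound on the size of the market and no lower bound on the welfare loss from choosing a different portfolio.

## 4 Robust Decision Making and Fund Separation

We now return to (1.1). Call two portfolios *similar* if one is a positive multiple of the other in (S1), and if they are equal in (S2). Similar portfolios hold the same mix. Call a list of portfolios *independent* if it is linearly independent in (S1), and affinely independent in (S2). The following theorem involves no approximation and no additional assets.

**Theorem 4.1** *In either setting, the following are equivalent for utility sets $\mathcal U_1,\dots,\mathcal U_m$, where $m\ge2$.*

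*(a) In some market, no two of the portfolios $x(\mathcal U_i)$ are similar.*

*(b) In some market, no worst-case utility of $\mathcal U_i$ is equivalent to a worst-case utility of $\mathcal U_j$, for any $i\ne j$.*

*(c) For every $n$ and all independent $x_1,\dots,x_m\in\mathbb R^n$, there is a market with exactly $n$ assets in which $x(\mathcal U_i)=x_i$ for all $i$.*

*In particular, (c) holds if no member of one set is equivalent to a member of another.*

*Proof:* Clearly (c) implies (a). By Proposition 2.2 and homogeneity, (a) implies (b).

Assume that (b) holds in $\mathcal M^0$. Let $K:=\bigcup_i\mathcal U_i$, and let $\mathcal W_i\subseteq\mathcal U_i$ be the set of worst-case utilities in $\mathcal M^0$. The images of the sets $\mathcal W_i$ in $\bar K$ are compact and disjoint. There is thus a continuous map $\bar K\to\mathbb R^m$ that equals the unit vector $e_i$ on the $i$th image. By Lemmas 3.6 and 3.1, there are a market $\mathcal M^1$ and a matrix $C$ such that

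$$\big\|Cx^1(u)/s(u)-e_i\big\|_1<1/2 \tag{4.1}$$

on $\mathcal W_i$, and hence on a neighborhood of $\mathcal W_i$ in $\mathcal U_i$.

Form the sum of $\mathcal M^0$ and $\mathcal M^1$ with weight $t$. Its value function converges to $V^0$ uniformly on $K$ as $t\to0$. For small $t$, a worst-case utility $u_i$ of $\mathcal U_i$ in the sum therefore satisfies (4.1). By strict diagonal dominance, the vectors $Cx^1(u_i)$ are linearly independent. So are the robust portfolios $y_i:=(x^0(u_i),x^1(u_i))$.

Choose a map $L$ on $\mathbb R^n$ with $Lx_i=y_i$, linear in (S1) and affine in (S2). Choose a map $T$ of the same kind that vanishes exactly on the span of the $x_i$ in (S1), and exactly on their affine hull in (S2). Let $\xi$ be the gain in the sum market, and let $\nu$ be a vector of independent fair signs, independent of that market. Define new gains by

$$\tilde\xi(x):=\xi(Lx)+\nu^TTx.$$

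To check (1.4), let $L_0,T_0$ be the linear parts of $L,T$, and suppose that the linear part of $\tilde\xi$ is nonnegative at $x$. Averaging over $\nu$ and using (1.4) for $\xi$ gives $L_0x=0$. It follows that $T_0x=0$. Since the $y_i$ are independent, $L_0$ is injective on the kernel of $T_0$. Thus $x=0$.

By Jensen's inequality, $\mathbb E[u(\tilde\xi(x))]\le\mathbb E[u(\xi(Lx))]$ for all $u$ and $x$. Moreover, $\tilde\xi(x_i)=\xi(y_i)$. Hence $x_i$ is feasible and solves (1.1) for $\mathcal U_i$ in the new market. □

A family of utility sets has *$k$-fund separation* if, in every market, all its robust portfolios lie in the linear span of $k$ portfolios in (S1), or in the affine hull of $k$ portfolios in (S2). The funds may depend on the market, and they may be sold short. In (S1) the riskless asset is not counted. The two-fund theorems of Cass and Stiglitz thus concern $k=1$ in (S1) and $k=2$ in (S2).

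**Corollary 4.2** *Let $k\ge1$. A family of utility sets has $k$-fund separation if and only if, in every market, its robust portfolios fall into at most $k$ similarity classes. A family of single utilities has $k$-fund separation if and only if it meets at most $k$ equivalence classes.*

*Proof:* For sufficiency, take one portfolio from each class as a fund. If either condition fails, some $k+1$ members satisfy (a) or (b) of Theorem 4.1. In some market their portfolios are then independent, and $k$ funds cannot generate them. □

Thus, in the worst case over markets, allowing clients to combine funds does not reduce the number of funds needed.

**Corollary 4.3** *Let $U$ be a utility of wealth on $(a,\infty)$ whose derivative is continuous and decreases strictly from $\infty$ to $0$, with $a=0$ in (S2). Let $u_w$ be the associated utility of gains, where $w$ ranges over a nondegenerate subinterval of $(a,\infty)$. The family $\{u_w\}$ has $k$-fund separation for some finite $k$ if and only if, for some $c,\gamma>0$,*

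$$
\begin{aligned}
&U'(t)=c\,e^{-\gamma t}\quad\text{or}\quad U'(t)=c\,(t-a)^{-\gamma} &&\text{in (S1)},\\
&U'(t)=c\,t^{-\gamma} &&\text{in (S2)}.
\end{aligned}
\tag{4.2}
$$

*In these cases $k=1$ suffices. In all other cases, each wealth level has a neighborhood on which the $u_w$ are pairwise inequivalent.*

*Proof:* Under (4.2), all the $u_w$ are equivalent, so one fund suffices. By Corollary 4.2, it remains to prove the last assertion.

In (S1), put $H(z):=(U')^{-1}(e^z)$ and $z_w:=\log U'(w)$. Let $G$ be the set of $h\in\mathbb R$ for which $H(\cdot+h)-\lambda(h)H$ is constant for some $\lambda(h)>0$. Necessarily

$$\lambda(h)=\frac{H(1+h)-H(h)}{H(1)-H(0)}.$$

It follows that $G$ is a closed subgroup of $\mathbb R$, on which $\lambda$ is continuous and multiplicative. Since

$$J_{u_w}\big(e^zu_w'(0)\big)=H(z+z_w)-H(z_w),$$

equivalence of $u_w$ and $u_{w'}$ implies $z_{w'}-z_w\in G$. If $G$ is discrete, the assertion follows.

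Otherwise $G=\mathbb R$ and $\lambda(h)=e^{\kappa h}$ for some $\kappa$. The function $H_0:=H-H(0)$ then satisfies

$$H_0(z+h)=e^{\kappa h}H_0(z)+H_0(h).$$

If $\kappa=0$, then $H_0$ is linear and $U'$ is exponential. If $\kappa\ne0$, exchanging $z$ and $h$ shows that $H_0$ is a multiple of $e^{\kappa z}-1$. Since $H(-\infty)=\infty$, we have $\kappa<0$, and $U'$ is a shifted power.

In (S2), put $H(z):=\log U'(e^z)$, and let $G$ be the closed subgroup of those $h$ for which $H(\cdot+h)-H$ is constant. Equivalence of $u_w$ and $u_{w'}$ implies $\log(w'/w)\in G$. Either $G$ is discrete, or $H$ is affine and $U'$ is a power. □

**Example 4.4** *A utility that separates in complete markets but not in general.*

Let $(U')^{-1}(z)=z^{-1}+z^{-2}$, an instance of the construction of Dybvig and Liu (2018). In a complete market with state price density $Z$, optimal wealth has the form $c^{-1}Z^{-1}+c^{-2}Z^{-2}$. Two funds therefore serve all wealth levels.

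In (S1), however, $H(z)=e^{-z}+e^{-2z}$ gives $G=\{0\}$. By Theorem 4.1, the investor can hold any $m$ linearly independent portfolios at any $m$ distinct wealth levels. By Theorem 3.7, the demand for a given asset can follow any continuous curve, as closely as we wish, over any compact interval of wealth. □

The markets constructed so far are special. For analytic utilities, the failure of separation is nevertheless typical.

**Proposition 4.5** *In (S1), let $u_1,\dots,u_m$, with $m\ge2$, be pairwise inequivalent, real analytic, and satisfy $u_i''<0$. Let $n\ge m$ and $N\ge n(m+1)$. In Lebesgue almost every market with $n$ assets and $N$ scenarios, the portfolios $x(u_1),\dots,x(u_m)$ are linearly independent.*

*Proof:* Theorem 4.1 gives a market with $n$ assets and independent optimal portfolios $x_i$. Its first-order conditions are $\sum_kp_kb_k=0$, where

$$b_k:=\big(u_i'(R_kx_i)R_k\big)_{i=1}^m\in\mathbb R^{mn}.$$

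Keep $n$ scenarios whose rows $R_k$ are independent. By Carathéodory's theorem for cones, the contribution of the other scenarios is a positive combination of at most $mn$ of them. After normalizing the weights and splitting scenarios if necessary, we have such a market with exactly $N$ scenarios.

The $N\times n$ matrices satisfying (1.4) form an open set. By Stiemke's theorem of the alternative, they are the matrices $\operatorname{diag}(q)^{-1}S$, where $q>0$ and $S$ has rank $n$ and zero column sums. This set is connected, because $n\le N-2$.

By the analytic implicit function theorem, each $x(u_i)$ is analytic in $(p,R)$. The Gram determinant of these portfolios is thus analytic on a connected open parameter set, and it is not identically zero. Its zero set has measure zero. □

## 5 Case Study: The Long-Only Portfolio Problem

The portfolio model of Hu and Mehrotra (2012) forbids short sales and allows utilities with kinks. It therefore needs a separate argument.

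Let $\Theta=[0,\theta]$ with $\theta>1$. In this section a utility is a continuous increasing concave function of wealth on $\Theta$, with $u(0)=0$ and $u(\theta)=1$, and $u'$ is its right derivative. For a vector $W$ of gross returns with values in $\Theta$, terminal wealth is

$$\xi(x)=1-e^Tx+x^TW,\qquad x\in\mathcal X:=\{x\ge0: e^Tx\le1\}, \tag{5.1}$$

where $e$ is the vector of ones. Write $\Delta_n:=\{x\in\mathbb R^n_+:e^Tx=1\}$.

Hu and Mehrotra regard $u$ as the distribution function of a random utility index. We use this view to attach an asset to each of finitely many guesses of $u$. The asset rewards its guess by the quadratic scoring rule for distribution functions of Matheson and Winkler (1976).

**Theorem 5.1** *Let $K$ be a nonempty set of strictly increasing, nonlinear utilities that is compact in the uniform norm. Let $\phi:K\to\Delta_n$ be continuous and $0<\epsilon<1$. There is a finitely supported vector $W$ of at least $n$ gross returns in $\Theta$ with the following properties.*

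1. *For every $u\in K$, every maximizer $x$ of $\Pi(\cdot,u)$ over $\mathcal X$ satisfies $\|x-(\phi(u),0)\|_1<\epsilon$.*
2. *For every nonempty closed convex $\mathcal U\subseteq K$, every solution of (1.1) over $\mathcal X$ satisfies the same bound for some $u\in\mathcal U$.*

*Proof:* Put $\eta:=\epsilon/3$.

*The scores.* The uniform and $L^2(\Theta)$ topologies agree on $K$. Choose $\kappa>0$ such that $\|\phi(u)-\phi(v)\|_1\le\eta$ whenever $\|u-v\|_2^2\le3\kappa$. Choose $u_1,\dots,u_m\in K$ with $\min_j\|u-u_j\|_2^2\le\kappa$ for all $u\in K$. Define

$$\psi_j(t):=2\int_t^\theta u_j(y)\,dy-\|u_j\|_2^2.$$

Then $|\psi_j|\le2\theta$, and Fubini's theorem gives $\int_\Theta\psi_j\,du=\|u\|_2^2-\|u-u_j\|_2^2$.

By compactness, we can choose $0<\delta<\min\{1,\theta-1\}$ such that no $u\in K$ is affine on $[\delta,\theta-\delta]$, and

$$2\theta\,[u(\delta)+1-u(\theta-\delta)]\le\kappa,\qquad u\in K.$$

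The score $S_j(u):=\int_\delta^{\theta-\delta}\psi_j\,du$ differs from the full integral by at most $\kappa$. Consequently,

$$S_j(u)=\max_lS_l(u)\quad\Longrightarrow\quad\|\phi(u_j)-\phi(u)\|_1\le\eta. \tag{5.2}$$

*The assets.* Fix $1<t_1<t_2<\theta-\delta$. On $[t_1,t_2]$ we have $u'\ge(1-u(t_2))/(\theta-t_2)$, which is bounded away from zero on $K$. We also have $u'(t)\le1/t$. Let $\omega$ have a continuous positive density $f$ on $[\delta,\theta-\delta]$, with so much of its mass in $[t_1,t_2]$ that

$$\mathbb E[u'(\omega)(\omega-1)]>0,\qquad u\in K. \tag{5.3}$$

Put $D_j:=\psi_j(\omega)/f(\omega)$, so that $\mathbb E[u'(\omega)D_j]=S_j(u)$. Let $\nu$ be a vector of $n$ independent fair signs, independent of $\omega$. Define

$$
\begin{aligned}
W_i&:=\omega+\tfrac{\delta}{2}\eta\,\nu_i, && i=1,\dots,n,\\
W_{n+j}&:=\omega-\tfrac{\delta}{2}(1-\eta)\,\phi(u_j)^T\nu+\tau D_j, && j=1,\dots,m.
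\end{aligned}
$$

For small $\tau\ge0$, all returns lie in $[\delta/4,\theta-\delta/4]$.

*The problem at $\tau=0$.* Write a portfolio as $(y,z)\in\mathbb R^n\times\mathbb R^m$. Let $q:=e^Ty+e^Tz$ and $b:=\eta y-(1-\eta)\sum_jz_j\phi(u_j)$. At $\tau=0$, wealth is $X=1-q+q\omega+\frac\delta2b^T\nu$. Concavity gives

$$\mathbb E[u(X)]\le\mathbb E[u(1-q+q\omega)]\le\mathbb E[u(\omega)]-(1-q)\,\mathbb E[u'(\omega)(\omega-1)]. \tag{5.4}$$

By (5.3), the upper bound $\mathbb E[u(\omega)]$ can be attained only if $q=1$.

If $q=1$ and $b\ne0$, the first inequality is strict. Indeed, some point of $(\delta,\theta-\delta)$ has no neighborhood on which $u$ is affine. The conditional Jensen inequality is strict whenever $\omega$ is close enough to that point.

Hence every $u\in K$ has the same optimal set, given by $q=1$ and $b=0$. This set is

$$\mathcal F=\Big\{\Big((1-\eta)\sum_j\mu_j\phi(u_j),\ \eta\mu\Big):\mu\in\Delta_m\Big\}.$$

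*Small positive $\tau$.* Let $\tau_l\downarrow0$ and $v_l\to u$ in $K$. Consider a convergent sequence of portfolios $(y^l,z^l)$ that are optimal for $(v_l,\tau_l)$. By continuity, its limit lies in $\mathcal F$, say with weights $\mu$.

Let $X_l$ be the wealth of $(y^l,z^l)$ at $\tau=0$. Then $X_l\to\omega$, and $\mathbb E[v_l(X_l)]\le\mathbb E[v_l(\omega)]$ by (5.4). Compare $(y^l,z^l)$ with the point of $\mathcal F$ given by the $j$th unit vector. Optimality and concavity give

$$
\begin{aligned}
\tau_l\eta\,\mathbb E[v_l'(\omega+\tau_l\eta D_j)D_j]
&\le\mathbb E[v_l(\omega+\tau_l\eta D_j)]-\mathbb E[v_l(\omega)]\\
&\le\mathbb E\Big[v_l\Big(X_l+\tau_l\sum_iz_i^lD_i\Big)\Big]-\mathbb E[v_l(X_l)]\\
&\le\tau_l\,\mathbb E\Big[v_l'(X_l)\sum_iz_i^lD_i\Big].
\end{aligned}
$$

The derivatives here are bounded by $4/\delta$. Since $u$ is almost surely differentiable at $\omega$, they converge almost surely to $u'(\omega)$ (Theorem 24.5 in Rockafellar (1970)). Dividing by $\tau_l\eta$ and passing to the limit gives $S_j(u)\le\sum_i\mu_iS_i(u)$ for every $j$.

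Thus $\mu$ is supported on the maximizers of the score. By (5.2), the limit portfolio is within $(1-\eta)\eta+2\eta<\epsilon$ of $(\phi(u),0)$. Compactness of $K\times\mathcal X$ now shows that property 1 holds for all small $\tau>0$.

*Finite support and utility sets.* Fix such a $\tau$, and round $\omega$ to a finite grid in the formulas for $W$. As the mesh tends to zero, the objective converges uniformly on $K\times\mathcal X$. Limits of optimal portfolios are therefore optimal, and the same compactness argument preserves property 1 for a fine enough grid.

Finally, $\Pi$ is continuous, concave in $x$ and affine in $u$ on the compact convex set $\mathcal X\times\mathcal U$. Its maximin and minimax values are therefore equal (Sion (1958)). Every solution of (1.1) is then optimal for a minimax utility in $\mathcal U$, which gives property 2. □

**Example 5.2** *Two nearby answers to a questionnaire.*

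The case study of Hu and Mehrotra (2012) has $\theta=2$ and the bounds

$$(t/2)^{0.59}\le u(t)\le(t/2)^{0.32}.$$

The utilities within these bounds form a compact set, and all are strictly increasing and nonlinear.

Suppose that two clients satisfy these bounds. They report the ranges $[0.40,0.44]$ and $[0.46,0.54]$ for the certainty equivalent of an even gamble between $0$ and $2$. Their utility sets are nonempty, closed, convex and disjoint. We may therefore let $\phi$ take any two values in $\Delta_n$ on the two sets. By Theorem 5.1, there is a table of returns for which the robust model places more than 99% of the first client's wealth in one asset, and more than 99% of the second client's wealth in another. □

## 6 Conclusions

We have determined how portfolio demand can depend on the utility in finite markets without trading constraints, for differentiable, strictly concave utilities satisfying the Inada conditions. On a compact set of utilities, with additional assets allowed and up to uniform approximation, the only restrictions are continuity and homogeneity. As a consequence, $k$ funds serve a family of maximin decision makers in all markets only when each of them can be served by a single one of $k$ funds, together with the riskless asset if there is one. For a single utility, this leaves only the classical exponential and power families.

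A similar approximation theorem holds in the long-only model. An exact reduction of a utility set to a few funds must therefore rest on assumptions about returns, unless the clients already hold only a few different mixes.
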